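# Limits of Lagrangian and Scenario Index Policies for the Robust Multi-armed Bandit Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lagrangian index policy of Caro and Das Gupta handles a robust multi-armed bandit by fixing one transition matrix per arm, which we call a scenario, and following the classical Gittins indices of that scenario. We determine, up to logarithmic factors, how much this approach can guarantee when rewards are nonnegative. Let $\delta$ be the discount factor. We allow any $K$ scenarios, chosen with knowledge of the instance and the initial state, and any policy that respects the comparisons on which their Gittins indices are unanimous. We construct instances with convex ambiguity sets on which every such policy earns a fraction $O\big(K(1-\delta)\ln^3\frac{e}{1-\delta}\big)$ of the optimal worst-case reward. Conversely, on every instance some $K$ scenarios secure the fraction $\min\{1,K(1-\delta)\}/96$. For $K=1$ the negative result persists, with two more logarithms, when all ambiguity sets are relative entropy balls of any fixed radius in $(0,\ln 2)$. The Lagrangian index policy itself can earn a fraction that is exponentially small in $1/(1-\delta)$, whereas a different multiplier always secures $1-\delta$.

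**Keywords:** multi-armed bandit; robust Markov decision processes; Gittins index; Lagrangian relaxation; scenarios; worst-case analysis.

## 1. Introduction

When transition probabilities are known, the multi-armed bandit (MAB) problem is solved by the Gittins index policy [4]. In the robust MAB (RMAB) problem of Caro and Das Gupta [1], an adversary called nature selects the probabilities from given ambiguity sets. Those authors define a robust Gittins index and show that its policy is not optimal. They then recommend a cheaper alternative, the Lagrangian index (LI) policy, which extracts one transition matrix per arm from a Lagrangian relaxation and solves the resulting classical MAB. In their project selection experiments it loses less than 1%.

In this paper we ask how far that idea can be taken. One could use a better multiplier, or search over all admissible matrices. One could also solve $K$ classical problems and combine their indices by taking the minimum, averaging, or switching among them adaptively. All of these rules share one property: they do not pull an arm if all $K$ classical problems strictly prefer the same other arm. We call any policy with this property a $K$-scenario policy. Let $\alpha_K(\delta)$ be the fraction of the optimum that the best such policy secures on the worst instance with nonnegative rewards. Our main result is that, for an absolute constant $C$,

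$$\frac{1}{96}\min\{1,K(1-\delta)\}\;\le\;\alpha_K(\delta)\;\le\;C\,K(1-\delta)\ln^3\frac{e}{1-\delta}. \tag{1}$$

Thus, in the worst case and up to logarithms, each classical problem that is solved buys one period of reward out of an effective horizon of $1/(1-\delta)$ periods.

Specifically: 1) we show that the LI policy can be exponentially poor, and that it can earn less than 1% of the optimum with eight four-state arms and $\delta=0.98$; 2) we give a multiplier that always secures the fraction $1-\delta$; 3) we prove the upper bound in (1) with convex ambiguity sets; 4) we prove weaker upper bounds for arms with $O(K)$ states and, when $K=1$, for relative entropy balls with a common radius; and 5) we construct scenarios that attain the lower bound in (1).

The dynamic programming theory that we use is due to Iyengar [6] and Nilim and El Ghaoui [9]. It gives nature a stationary optimal strategy on the joint state space, but the counterexample in [1] shows that this strategy need not decompose by arms. Kim and Lim [7] study a penalized formulation and derive performance bounds for its robust index policy. Cohen and Treetanthiploet [2] obtain an index theorem under a relaxed notion of optimality.

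Two negative results are closer to ours. Moseley et al. [8] show, for a scheduling problem, that the Gittins policy of a slightly misspecified model can be arbitrarily poor. Gast et al. [3] show that indices computed arm by arm cannot provide the optimism required by certain learning algorithms. Our examples also exploit sensitivity to misspecification, but they must defeat the best choice of models, and many models at once. We are not aware of an earlier bound on $\alpha_K(\delta)$, even for $K=1$. Our positive result borrows the prevailing charge of Weber [10] and the idea of balancing the terms of a Lagrangian bound, as in Guha et al. [5].

## 2. Model Formulation

There are finitely many arms with finite state spaces. We take these spaces to be disjoint, so a state identifies its arm. One arm is pulled in each period. If it is in state $i$, it pays $R(i)\ge0$ and moves according to a distribution that nature picks from a nonempty compact set $\mathcal U(i)$, after observing the history and the action. The other arms do not move.

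Let $\delta\in(0,1)$ and $h=1-\delta$. We multiply all discounted sums by $h$, so that a reward of 1 in every period is worth 1. Let $V^\pi(s)$ be the worst-case expected reward of policy $\pi$ from the joint state $s$. The optimum $V=\sup_\pi V^\pi$ is the unique solution of the Bellman equation [6, 9]

$$V(s)=\max_n\Big\{hR(s_n)+\delta\min_{p\in\mathcal U(s_n)}\sum_j p(j)V(s_{-n},j)\Big\}. \tag{2}$$

For a single arm and a price $\lambda\ge 0$ per pull, define

$$Q^\lambda(i)=h\big(R(i)-\lambda\big)+\delta\min_{p\in\mathcal U(i)}\sum_jp(j)L^\lambda(j),\qquad L^\lambda(i)=\max\{0,Q^\lambda(i)\}. \tag{3}$$

The robust Gittins index $\nu(i)$ is the root of $\lambda\mapsto Q^\lambda(i)$. It follows from (3) that

$$hR(i)+\delta\sum_jp(j)L^\lambda(j)\ge L^\lambda(i)+h\lambda\qquad\text{if }\nu(i)\ge\lambda\text{ and }p\in\mathcal U(i). \tag{4}$$

A *scenario* $P$ selects one distribution from $\mathcal U(i)$ for every state $i$ of every arm. Copies of the same arm may be treated differently. Replacing each $\mathcal U(i)$ in (3) by the selected distribution defines $Q_P^\lambda$, whose root is the classical Gittins index $g_P(i)$. We write $P^\lambda$ for a scenario that attains all the minima in (3).

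Given scenarios $P_1,\dots,P_K$, a *$K$-scenario policy* is a policy that never pulls arm $n$ when some arm $n'$ satisfies $g_{P_k}(s_{n'})>g_{P_k}(s_n)$ for every $k$. It may be randomized and history dependent. We define

$$\alpha_K(\delta)=\inf\ \sup_{P_1,\dots,P_K}\ \sup_\pi\ \frac{V^\pi(s)}{V(s)},$$

where the infimum is over instances and initial states with $V(s)>0$, and $\pi$ ranges over the $K$-scenario policies for $P_1,\dots,P_K$.

We need the following elementary facts, most of which appear in some form in [1].

**Proposition 1.**

*(a) $Q^\lambda(i)$ is continuous and strictly decreasing in $\lambda$, its root $\nu(i)$ is nonnegative, and $L^\lambda(i)\le(\nu(i)-\lambda)^+$.*

*(b) Every scenario satisfies $g_P\ge\nu$. For $P=P^\lambda$, the numbers $g_P(i)-\lambda$ and $\nu(i)-\lambda$ are both positive, both zero or both negative.*

*(c) $V(s)\le\lambda+\sum_nL^\lambda(s_n)$ for all $\lambda\ge0$. In particular, $V(s)\le\max_n\nu(s_n)$.*

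*(d) Suppose an arm in state $i$ is pulled once, and then for as long as its robust index exceeds $\nu(i)$. Whatever nature does, these pulls have expected reward at least $h\nu(i)$.*

*Proof.* For $\lambda<\lambda'$, value iteration gives $0\le L^\lambda-L^{\lambda'}\le\lambda'-\lambda$. Hence $h(\lambda'-\lambda)\le Q^\lambda-Q^{\lambda'}\le\lambda'-\lambda$. Since $Q^0\ge0$, part (a) follows. Value iteration also gives $Q^\lambda_P\ge Q^\lambda$. Equality holds for $P=P^\lambda$ by uniqueness of the fixed point, which proves (b).

For (c), substitute the proposed bound for $V$ on the right of (2). The term for arm $n$ becomes $\lambda+Q^\lambda(s_n)+\delta\sum_{n'\ne n}L^\lambda(s_{n'})$, which does not exceed the bound. Monotonicity of the Bellman operator gives (c).

For (d), sum (4) with $\lambda=\nu(i)$ over the pulls, with discounting. The function $L^{\nu(i)}$ is bounded and vanishes at the initial and final states, and there is at least one pull. ■

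## 3. Lagrangian Index Policy

The LI policy is the Gittins policy of $P^{\lambda^\star}$, where $\lambda^\star$ minimizes the bound in Proposition 1(c) at the initial state. The next example shows the mechanism behind all our negative results. Nature can afford to make an arm valuable, provided that the policy leaves it waiting while it works on other arms.

**Proposition 2.** *For every $\delta\ge5/6$ there is an instance with $\lfloor 1/(6h)\rfloor$ four-state arms and convex ambiguity sets on which the LI policy earns at most $h^{-1}2^{-1/(6h)}V(s)$. For $\delta=0.98$ it earns less than $0.009\,V(s)$.*

*Proof.* There are $N=\lfloor1/(6h)\rfloor$ identical arms. State $\partial$ is absorbing with reward 0, and state $T$ is absorbing with reward 1. State $B$ pays 3 and moves to $\partial$. Each arm starts in a state $i$ with reward 0, whose ambiguity set is the segment between two distributions. The *fast* one moves to $B$. The *slow* one moves to $T$ with probability $h$ and otherwise stays in $i$.

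Under the slow distribution, the expected discount factor at the time of reaching $T$ is $x=\delta/(1+\delta)<1/2$. Solving (3) gives

$$L^\lambda(i)=\min\big\{x-\lambda,\ h(3\delta-(1+\delta)\lambda)\big\}\quad\text{for }0\le\lambda\le x,$$

and $L^\lambda(i)=0$ for $\lambda\ge x$. Thus $\lambda+NL^\lambda(i)$ is concave on $[0,x]$ and increasing afterwards. Since $3N\delta h\le\delta/2<x$, its unique minimizer is $\lambda^\star=0$, and at this price the fast distribution is nature's unique minimizer.

In that scenario $i$ has index $3x>1$ and $T$ has index 1. If nature always plays slow, the LI policy therefore brings every arm to $T$ before collecting anything. It earns $x^N$.

Now consider the policy that stays with each arm until it reaches $\partial$. With $n$ fresh arms left, its worst-case reward satisfies $f_0=0$ and $f_n=\min\{x,\,3\delta h+\delta^2f_{n-1}\}$. The second term is always the smaller one because $3N\delta h<x$. Hence

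$$V(s)\ge f_N=3x(1-\delta^{2N})\ge3\delta h,$$

which gives the first claim. For $\delta=0.98$ we have $N=8$, $x^8<0.00361$ and $f_8>0.41$. ■

Changing the multiplier removes the exponential loss.

**Proposition 3.** *Let $\lambda=\max_n\nu(s_n)$. On every instance, any Gittins policy $\pi$ of $P^\lambda$ satisfies $V^\pi(s)\ge hV(s)$.*

*Proof.* By Proposition 1(b), the largest initial Gittins index is $\lambda$, and it is attained exactly by the arms with robust index $\lambda$. The policy pulls one of them and keeps pulling it while its robust index exceeds $\lambda$. Parts (d) and (c) give $V^\pi(s)\ge h\lambda\ge hV(s)$. ■

We show next that no choice of scenario improves this guarantee by more than logarithmic factors.

## 4. Limits of Scenario Policies

### 4.1 The Delay Argument

Let $\Lambda=\lceil\ln(e/h)\rceil$, so that $e^{-\Lambda}\le h/e$. All the instances in this section have the following form.

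Rewards lie in $[0,3]$. We call an absorbing state a *tail*. Its Gittins index equals its reward in every scenario, and $\partial$ denotes a tail with reward 0. One *safe arm* consists of a tail with reward 1, so $V(s)\ge1$. The other $N$ arms are identical *projects*. Apart from tails, the only states with positive reward are *opening states*. They pay 2, and each project can be pulled in opening states at most $b$ times.

Given scenarios $P_1,\dots,P_K$ and a number $\rho\in[1,2)$, call a state *approved* if its Gittins index exceeds $\rho$ in all $K$ scenarios. Opening states are approved.

**Proposition 4.** *Let $P^*$ be a scenario under which each project reaches a tail with reward above $\rho$ with probability at most $\varepsilon$. Let $w_n$ be the length of the initial run of approved states in the trajectory of project $n$ under $P^*$. Then every $K$-scenario policy satisfies*

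$$V^\pi(s)\le3\Big(Nbh+N\varepsilon+\prod_n\mathbb E\,\delta^{w_n}\Big).$$

*Proof.* Let nature play $P^*$, and sample the trajectories of the projects independently in advance. Except on an event of probability at most $N\varepsilon$, every tail on these trajectories has reward at most $\rho$. On the exceptional event we bound the total reward by 3.

Outside that event, consider a period before time $\sum_nw_n$. Some project $n$ has been pulled fewer than $w_n$ times, so it is in an approved state. The policy therefore cannot pull a tail, and this includes the safe arm. These periods yield at most $2Nbh$ in total, and the later ones yield at most $3\delta^{\sum_n w_n}$. Taking expectations completes the proof. ■

Nature uses one fixed scenario here. Our upper bounds therefore also hold if nature must commit to one transition matrix per arm in advance.

We will verify approval with the following test. Start an arm in state $i$ under a scenario $P$. Let $\tau\ge1$ be a finite stopping time such that the state $X$ after $\tau$ pulls is independent of $\tau$. Then, for $0<y\le1$,

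$$\mathbb E\,\delta^\tau\ge1-\frac y3\quad\text{and}\quad\mathbb E\big[(R(X)-\rho)^+\mathbf 1\{X\text{ is a tail}\}\big]\ge y\quad\Longrightarrow\quad g_P(i)>\rho. \tag{5}$$

Indeed, pull $\tau$ times, continue forever if $X$ is a tail with reward above $\rho$, and stop otherwise. This rule shows that $Q_P^\rho(i)\ge-\rho y/3+(1-y/3)y>0$.

A *waiting state* with parameter $c\in[h,1)$ has reward 0 and unambiguous transitions. It stays where it is with a fixed probability, and otherwise moves according to a given exit distribution. The staying probability is chosen so that the expected discount factor at the exit time is $1-c$. If $\tau$ is the exit time plus two, then $\mathbb E\,\delta^\tau=(1-c)\delta^2\ge1-3c$. Hence the first condition in (5) holds when $c=y/9$.

### 4.2 The Main Construction

The projects below contain tails at many different levels. We show that a single scenario overrates some state at almost every level, and then combine the errors of the $K$ scenarios in one waiting state.

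**Proposition 5.** *There is an absolute constant $C$ with the following property. For all $\delta$ and $K$, there is an instance with convex ambiguity sets on which, for every choice of $K$ scenarios, every $K$-scenario policy satisfies $V^\pi(s)\le CKh\Lambda^3\,V(s)$.*

*Proof.* Set

$$r=2\Lambda,\qquad M=12K\Lambda^2,\qquad c=\frac1{72M},\qquad N=144M\Lambda.$$

We show that the ratio is at most $7Nh$. This is trivial if $c<h$, so assume $c\ge h$. Then $1+\ln M\le\Lambda$. The *levels* are $0,\dots,M-1$, and level $A$ has rate $\rho_A=1+A/M$. Besides $\partial$, a project has three kinds of states.

*Ladder states.* There is a state for each strictly increasing sequence of levels $u=(A_1,\dots,A_\ell)$ with $1\le\ell\le r+1$. The state $(A)$ is a tail with reward $\rho_A$. For $\ell\ge2$ the reward is 0, and $\mathcal U(u)$ is the segment between two distributions:

- *stop*: move to the tail $(A_1)$;
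- *climb*: move to $(A_2,\dots,A_\ell)$ or to $\partial$, each with probability $1/2$.

*Waiting states.* There is a waiting state with parameter $c$ for each list $(u^1,d_1),\dots,(u^K,d_K)$ of ladder states $u^k$ and integers $1\le d_k\le M$ with $\sum_k1/d_k\le1$. Its exit distribution puts mass $1/d_k$ on $u^k$ for each $k$, adding masses when states coincide, and puts the remaining mass on $\partial$.

*The initial state.* This is the only opening state, so $b=1$. Its ambiguity set consists of all distributions on the waiting states and $\partial$.

Call a ladder state *cheap for level $A$* if its first entry is at most $A$ or its length is $r+1$. Suppose nature stops whenever the first entry is at most $A$ and climbs otherwise. From a cheap state, the project then reaches a tail with reward above $\rho_A$ with probability at most $2^{-r}\le h$.

Fix a project and a scenario $P$. Let $D(A)$ be the largest $d$ such that, from some state that is cheap for $A$, the project is in the tail $(A+d)$ after two pulls with probability at least $1/8$ under $P$. The state $(A)$ shows that $D(A)\ge0$.

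**Claim 1:** For any levels $A_0<A_1<\dots<A_{r+1}$, there is an $a\in\{1,\dots,r+1\}$ with $D(A_{a-1})\ge A_a-A_{a-1}$.

Write $u_a=(A_a,\dots,A_{r+1})$. Take the least $a\ge1$ such that $u_a$ moves to $(A_a)$ with probability at least $1/2$ under $P$. It exists because $u_{r+1}$ is absorbing.

If $a=1$, the claim holds because $u_1$ has length $r+1$ and is therefore cheap for $A_0$. If $a>1$, then $u_{a-1}$ is cheap for $A_{a-1}$. By minimality of $a$, the scenario gives weight more than $1/2$ to climbing at $u_{a-1}$. The project thus moves to $u_a$ with probability at least $1/4$, and from there to $(A_a)$ with probability at least $1/2$. This proves the claim.

**Claim 2:** $\sum_A1/(D(A)+1)\le3\Lambda^2$.

For each integer $d\ge1$, at most $(r+1)d$ levels have $D(A)<d$. Otherwise, taking every $d$-th such level would give $r+2$ of them with consecutive gaps at least $d$, contrary to Claim 1. Hence the $j$-th smallest value $D_{(j)}$ satisfies $j\le(r+1)(D_{(j)}+1)$. The sum is therefore at most $(r+1)(1+\ln M)\le3\Lambda^2$.

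Now fix scenarios $P_1,\dots,P_K$. Let $D_{n,k}$ be the function $D$ for project $n$ and scenario $P_k$, and put

$$B_n(A)=\sum_{k=1}^K\frac1{D_{n,k}(A)+1}.$$

By Claim 2, the average of $B_n(A)$ over levels and projects is at most $3K\Lambda^2/M=1/4$. Fix a level $A$ whose average over projects is at most $1/4$, and let $\rho=\rho_A$. At least $N/2$ projects satisfy $B_n(A)\le1/2$.

For such a project, put $d_k=D_{n,k}(A)$. Then $d_k\ge1$ and $\sum_k1/d_k\le2B_n(A)\le1$. Let $u^k$ be a cheap state that attains $D_{n,k}(A)$, and let $e_n$ be the waiting state for the resulting list. Under each scenario $P_k$, the second expectation in (5), evaluated two pulls after the exit from $e_n$, is at least

$$\frac1{d_k}\cdot\frac18\cdot\frac{d_k}M=\frac1{8M}=9c.$$

Hence $e_n$ is approved.

Let $P^*$ send each of these projects to its state $e_n$ and all other projects to $\partial$. At ladder states it stops if the first entry is at most $A$ and climbs otherwise. Every exit of $e_n$ is cheap or is $\partial$, so Proposition 4 applies with $\varepsilon=h$. Moreover,

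$$\prod_n\mathbb E\,\delta^{w_n}\le(1-c)^{N/2}\le e^{-\Lambda}\le h.$$

Therefore $V^\pi(s)\le3(2N+1)h\le7Nh$, while $V(s)\ge1$. ■

### 4.3 Arms with Few States

The number of states in Proposition 5 is exponential in $K$. Small arms are enough to show that nearly $1/h$ scenarios can be necessary.

**Proposition 6.** *Proposition 5 holds with at most $12K$ states per arm if its bound is replaced by $C\sqrt{Kh}\,\ln(2K)\,\Lambda\,V(s)$.*

*Proof.* Take $M=2^q$ with $2K\le M<4K$, and set

$$\theta=\sqrt{Mh},\qquad c=\frac{\theta}{18qM},\qquad N=\lceil2\Lambda/c\rceil.$$

We may assume $18q\theta\le1$, since otherwise the bound is trivial. Then $\theta\le1$ and $c\ge h$. As before, there is a tail with reward $\rho_A=1+A/M$ for each level $A\in\{0,\dots,M-1\}$. We add a tail with reward 3.

For each dyadic interval of levels of length at least two, there is a *node* with reward 0. Its ambiguity set is the segment between two distributions. *Stop* moves to the tail of the least level in the upper half of the interval. *Gamble* moves to the tail with reward 3 with probability $\theta/M$, and otherwise to $\partial$.

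Each level $A$ has a waiting state $e_A$ with parameter $c$. It exits to each of the $q$ nodes containing $A$, with probability $1/q$ if $A$ is in the upper half and $\theta/q$ if $A$ is in the lower half. The remaining mass goes to $\partial$. The initial state is as in Proposition 5. A project has $3M+2\le12K$ states.

Let *plan $A$* be to stop at the nodes that have $A$ in their upper half, and to gamble at those that have $A$ in their lower half. From $e_A$, this plan reaches a tail with reward above $\rho_A$ with probability at most $\theta^2/M=h$.

Say that a scenario *fits* $A$ in a project if it gives weight more than $1/2$ to the choice of plan $A$ at all $q$ nodes containing $A$. Any two levels lie in opposite halves of some node, so a scenario fits at most one level in each project. Since $M\ge2K$, there is a level $A$ such that, in at least $N/2$ projects, none of the $K$ scenarios fits $A$. Let $\rho=\rho_A$.

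In such a project, each scenario gives weight at least $1/2$ to the choice opposite to plan $A$ at some node. According to whether that choice is gamble or stop, the second expectation in (5) for $e_A$ is at least

$$\frac1q\cdot\frac12\cdot\frac\theta M\,(3-\rho_A)\qquad\text{or}\qquad\frac\theta q\cdot\frac12\cdot\frac1M.$$

Both are at least $9c$, so $e_A$ is approved. Nature sends these projects to $e_A$, sends the others to $\partial$, and follows plan $A$. Proposition 4 gives $V^\pi(s)\le3(2N+1)h=O(q\Lambda\sqrt{Mh})$. ■

### 4.4 Relative Entropy Balls

In the experiments of [1], every ambiguity set has the form $\{p:\sum_jp(j)\ln(p(j)/\hat p(j))\le\beta\}$, where $\hat p$ is a point estimate and the radius $\beta$ is common to all states. A single scenario fails in this model too, however small the fixed radius is.

**Proposition 7.** *For each $\beta\in(0,\ln2)$ there is a constant $C_\beta$ with the following property. For every $\delta$, there is an instance whose ambiguity sets are all relative entropy balls of radius $\beta$, on which every Gittins policy of every scenario satisfies $V^\pi(s)\le C_\beta h\Lambda^5\,V(s)$.*

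*Proof.* Every point estimate will be a point mass or a fair coin. The ball around a point mass is a singleton. The ball around a fair coin is an interval $[\frac12-\eta,\frac12+\eta]$, where $\eta\in(0,\frac12)$ depends only on $\beta$.

Let $m$ be the least odd integer with $m\ge\Lambda/\eta^2$. A *switch* tosses $m$ coins in $m$ pulls, recording the counts in its state, and leaves by one of two exits according to the majority. By Hoeffding's inequality, nature can force either exit with failure probability at most $e^{-2\Lambda}$.

Set $r=2\Lambda$, $M=r+2$ and $\rho_a=1+a/M$, and let

$$y=\frac{1/2-\eta}{4M},\qquad w=\Big\lfloor\frac y{6h}\Big\rfloor,\qquad N=(r+1)\Big\lceil\frac{48\Lambda}y\Big\rceil.$$

If $w<2m+1$, then $h\Lambda^2$ is bounded below by a positive constant depending on $\beta$, and the result is trivial. Assume $w\ge2m+1$.

A project begins with $r$ switches in series, made of opening states, so $b=rm$. The $a$-th of them exits either to *corridor $a$* or to the next switch, with $\partial$ following the last. Corridor $a$ is a deterministic path of $w$ states with reward 0 that leads to $u_a$. For $1\le a\le r$, the state $u_a$ starts a switch with reward 0. One of its exits is a tail with reward $\rho_a$. The other is a single coin with reward 0, which leads to $u_{a+1}$ or to $\partial$. Finally, $u_{r+1}$ is a tail with reward $\rho_{r+1}$.

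Fix a scenario and a project. Let $A+1$ be the least $a$ such that the switch at $u_a$ exits to its tail with probability at least $1/2$, and let $A=r$ if there is none. From $u_{\max\{A,1\}}$, the project is in the tail with reward $\rho_{A+1}$ after $2m+1$ pulls with probability at least $(\frac12-\eta)/4$. Since $(w+2m+1)h\le y/3$, test (5) shows that every state of corridor $\max\{A,1\}$ has index above $\rho_A$.

At least $N/(r+1)$ projects share the same $A$. Take $\rho=\rho_A$. Nature steers these projects into corridor $\max\{A,1\}$ and steers the others to $\partial$. If $A\ge1$, it steers the switch at $u_A$ to its tail. If $A=0$, it steers the switch at every $u_a$ away from its tail and leaves the single coins fair.

A project meets at most $2r$ switches, so its steering fails with probability at most $4\Lambda e^{-2\Lambda}\le h$. We may therefore take $\varepsilon=h+2^{-r}\le2h$. Each selected project enters its corridor with probability at least $1/2$, and $y/12\le hw\le1$. Hence

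$$\mathbb E\,\delta^{w_n}\le1-\tfrac12(1-\delta^w)\le1-\frac{hw}4\le1-\frac y{48}.$$

Proposition 4 now gives $V^\pi(s)\le3(Nrm+2N+1)h\le C_\beta h\Lambda^5$. ■

## 5. A Matching Scenario Index Policy

We now prove the lower bound in (1). One scenario gives every arm its correct robust index at the initial state, so starting an arm always yields some reward. The other scenarios limit how much nature can withhold while few arms have been started.

**Proposition 8.** *For every instance with nonnegative rewards, every initial state $s$ and every $K$, there are $K$ scenarios and a $K$-scenario index policy $\pi$ such that $V^\pi(s)\ge\frac1{96}\min\{1,Kh\}V(s)$.*

*Proof.* By Proposition 3 we may assume $K\ge2$, and we may also assume $v=V(s)>0$. Write $\nu_n=\nu(s_n)$ and number the arms so that $\nu_1\ge\dots\ge\nu_N$. Set

$$\kappa=K-1,\qquad a=\kappa v/2,\qquad\gamma_k=a/k\quad(1\le k\le\kappa),$$

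so that $\gamma_\kappa=v/2$. Take the scenarios $P^{\gamma_1},\dots,P^{\gamma_\kappa}$, together with the scenario that agrees with $P^{\nu_n}$ on arm $n$ for each $n$.

Let $I(i)$ be the smallest of the $K$ Gittins indices of state $i$. Policy $\pi$ pulls the arm with the largest $I$, breaking ties in favor of the lowest number. It is a $K$-scenario policy. By Proposition 1(b),

$$I\ge\nu,\qquad I(s_n)=\nu_n,\qquad I(i)>\gamma_k\ \Longrightarrow\ \nu(i)>\gamma_k. \tag{6}$$

Fix a strategy of nature and let $J$ be the expected reward of $\pi$. Let $R_t$ be the reward in period $t$, and let $\sigma_n\le\infty$ be the time of the first pull of arm $n$. The tie-breaking rule gives $\sigma_1\le\sigma_2\le\dots\le\sigma_N$.

**Claim 1:** $J\ge h\sum_n\nu_n\mathbb E\,\delta^{\sigma_n}$.

At time $\sigma_n$ all arms have $I\le\nu_n$. By (6), arm $n$ is then pulled for as long as its robust index exceeds $\nu_n$. These runs are disjoint and rewards are nonnegative, so the claim follows from Proposition 1(d).

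If $\nu_1>a$, Claim 1 gives $J\ge ha\ge Khv/4$. Assume from now on that $\nu_1\le a$. Define the prevailing index

$$\mu_t=\min_{t'\le t}\ \max_nI(s_n(t')).$$

The arm pulled at time $t$ has $I\ge\mu_t$, and all other arms have $I\le\mu_t$. The second statement follows by induction on $t$. If the pulled arm moves to an index above $\mu_t$, it is pulled again and $\mu_{t+1}=\mu_t$. Otherwise $\mu_{t+1}$ is the largest current index.

Let $m$ be the least $n$ with $\nu_n>v/2$ and $n\nu_n\ge a/4$, and let $T=\sigma_m$. If there is no such $n$, let $m=N+1$ and let $T$ be the first time at which $\mu_t\le v/2$. In both cases, for $t<T$ we have $v/2<\mu_t\le a$ and only arms $n<m$ are pulled. Put $G=\mathbb E\sum_{t<T}\delta^th\mu_t$.

**Claim 2:** If $m=N+1$, then $J\ge G/4$. If $m\le N$, then $J\ge G/4-\frac12\nu_m\mathbb E\,\delta^T$.

When $\mu_t>v/2$, let $k=k(t)\in\{2,\dots,\kappa\}$ satisfy $\gamma_k<\mu_t\le\gamma_{k-1}$, and set

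$$Z_t=\sum_{n<m}L^{\gamma_k}(s_n(t)).$$

Otherwise set $Z_t=0$. An arm with $\nu_n\le\gamma_k$ has not yet been pulled and contributes zero. Suppose $j\ge1$ arms with $n<m$ have $\nu_n>\gamma_k$. Minimality of $m$ gives $j\gamma_k<j\nu_j<a/4$, so $j<k/4$.

By Proposition 1(a) and (6), an arm with $I\le\mu_t$ contributes at most $\gamma_{k-1}-\gamma_k=\gamma_k/(k-1)$. All such arms together therefore contribute at most $\gamma_k/2$.

For $t<T$, the pulled arm has robust index above $\gamma_k$ by (6), so (4) applies to it. Discounting the other terms of $Z_t$ costs at most $h\gamma_k/2$. If $\mu_{t+1}\le\gamma_k$, then at time $t+1$ the sum at the old price is zero, so changing the price cannot decrease it. Writing $\mathbb E_t$ for expectation given the history up to time $t$, we obtain

$$hR_t+\delta\,\mathbb E_tZ_{t+1}\ge Z_t+h\gamma_k/2\ge Z_t+h\mu_t/4.$$

Summing with discounting over $t<T$ gives $J+\mathbb E[\delta^TZ_T]\ge G/4$, where $\delta^TZ_T=0$ if $T=\infty$. If $m=N+1$, then $Z_T=0$. If $m\le N$, then at time $T$ all arms have $I\le\nu_m=\mu_T$, so $Z_T\le\nu_m/2$. This proves the claim.

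**Case $m\le N$.** Let $x=\mathbb E\,\delta^{\sigma_m}$. Arm $m$ is waiting until time $T$, so $\mu_t\ge\nu_m$ for $t<T$ and $G\ge\nu_m(1-x)$. The two claims give

$$J\ge\frac{\nu_m(1-3x)}4\qquad\text{and}\qquad J\ge hm\nu_mx\ge\frac{hax}4.$$

If $x\le1/6$, the first bound gives $J\ge v/16$. Otherwise the second gives $J\ge h\kappa v/48\ge Khv/96$.

**Case $m=N+1$.** Let $\lambda=v/2$. For a joint state $z$, write $\ell_n=L^\lambda(z_n)$ and define independent auxiliary random variables $X_n$ as follows. If $\ell_n\ge\lambda$, then $X_n=\ell_n$. Otherwise $X_n$ equals $\lambda$ with probability $\ell_n/\lambda$ and is zero with the remaining probability. Let $F(z)=\mathbb E\max_nX_n$.

At the initial state, Proposition 1(c) gives $\sum_n\ell_n\ge\lambda$. Hence

$$F(s)\ge\lambda\Big(1-\prod_n(1-\ell_n/\lambda)^+\Big)\ge(1-e^{-1})\lambda.$$

At time $T$ all robust indices are at most $\lambda$, so $F$ vanishes.

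Suppose arm $n$ is pulled at time $t<T$, and let $Y=\max_{n'\ne n}X_{n'}$, with $Y=0$ if there is no other arm. Either $Y=0$ or $Y\ge\lambda$, and checking these two cases gives $F(s(t))=\mathbb E\max\{Y,\ell_n\}$. Also $Y\le\mu_t$, because $\lambda<\mu_t$ and $\ell_{n'}\le I(s_{n'}(t))\le\mu_t$ for $n'\ne n$. Let $\ell_n'$ be the value of $L^\lambda$ after the pull. For each value of $Y$, inequality (4) and convexity give

$$\max\{Y,\ell_n\}\le h(Y+R_t)+\delta\,\mathbb E_t\max\{Y,\ell_n'\}.$$

Averaging over $Y$ yields $F(s(t))\le h(\mu_t+R_t)+\delta\,\mathbb E_tF(s(t+1))$. Summing over $t<T$ and using Claim 2, we find $(1-e^{-1})v/2\le G+J\le5J$. Thus $J\ge v/16$.

In every case $J\ge\frac1{96}\min\{1,Kh\}v$, and nature's strategy was arbitrary. ■

Propositions 5 and 8 prove (1).

If each arm has at most $S$ states, then $S$ scenarios suffice to make $I=\nu$: on each arm, use $P^{\nu(i)}$ for each of its states $i$. Property (6) then holds for every $\kappa$, so the proof applies with $\kappa$ arbitrarily large. Hence $\min\{S,\lceil1/h\rceil\}$ scenarios always secure the fraction $1/96$. By Proposition 6, this number is of the right order up to factors logarithmic in $1/h$.

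## 6. Conclusion

For nonnegative rewards, the best guarantee available from following the Gittins indices of $K$ classical bandits is $\min\{1,K(1-\delta)\}$, up to logarithmic factors. The worst case of the LI policy can be improved from an exponentially small fraction to $1-\delta$ by changing the multiplier, and no other choice of a single scenario does substantially better. Our instances lie outside the sequential project selection family of [1], so they do not conflict with the experiments reported there. The bounds also do not apply to policies that sometimes override a unanimous ranking, for instance by declining to interrupt a project.

Three questions remain open. The first is to close the gap of $\ln^3\frac{e}{1-\delta}$ in (1). The second is whether the linear dependence on $K$ is the true rate for arms of polynomial size, where our bound for general $K$ is of order $\sqrt{K(1-\delta)}$ up to logarithms. The third is to find the dependence on $K$ for relative entropy balls with a common radius, for which we have proved the upper bound only when $K=1$.
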